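\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{theoremintro}{Theorem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SG}{\mathcal{S}_{\G}}
\newcommand{\PG}{\mathbb{P}_{\G}^{+}}
\newcommand{\DG}{\mathcal{D}_{\G}^{+}}
\DeclareMathOperator{\tr}{tr}

\title{Graphical Model Estimators for Data in General Position:\\ Sharp Sample Size Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sample size needed to fit a graphical model depends on whether the estimator must exist for almost all data or for all data in general position. Under the first requirement, pseudo-likelihood estimators can need quadratically more observations than the Gaussian maximum likelihood estimator. We ask how large the discrepancy can be under the second, which defines the strong Gaussian and pseudo-likelihood ranks of a graph. We prove that a Gaussian graphical model which can be fitted to every sample of size $n$ in general position has no more parameters than a covariance matrix of rank $n$. As a result, both strong ranks of a graph of degeneracy $\delta\geq1$ are at least $\lfloor\delta/2\rfloor+2$, and this value is attained for every $\delta$. Earlier results give about $\delta/3$. It follows that pseudo-likelihood needs fewer than twice as many observations as maximum likelihood, and we show that the ratio can approach $4/3$. We also prove that the strong pseudo-likelihood rank is at least the generic completion rank minus two.
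\end{abstract}

\section{Introduction}

Sparse inverse covariance models are attractive in high dimensions because they can be fitted with far fewer observations than variables. How few depends on the graph, on the estimator, and on the guarantee that is asked for. A \emph{weak} guarantee allows the estimator to fail on an unspecified null set of data. A \emph{strong} guarantee names the exceptions: with $n$ observations, the estimator must exist and be unique unless some $n$ columns of the data matrix are linearly dependent. It is therefore a deterministic statement, which does not refer to the way the data were generated.

For the Gaussian maximum likelihood estimator (\textsc{mle}), the weak sample size $\gamma$ has been studied extensively \citep{Uhler,GS,BS,BDG}, and the strong sample size $\gamma^*$ was introduced by \citet{BenDavid}. \citet{RR} defined the corresponding quantities $\rho$ and $\rho^*$ for the \textsc{concord} and \textsc{conspace} pseudo-likelihood estimators. Writing $\kappa^*$ for the subgraph connectivity and $\delta$ for the degeneracy, the results of these last two papers give
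\begin{equation}\label{eq:known}
\kappa^*+1\leq\gamma^*\leq\rho^*\leq\delta+1.
\end{equation}
The outer terms agree for many standard graphs. When they do not, \eqref{eq:known} does not say whether $\rho^*$ can exceed $\gamma^*$, or how wasteful it can be to collect the $\delta+1$ observations that are known to suffice. These are the questions considered here.

Our results can be summarized as follows. Let $\G$ be a graph with $p$ vertices and edge set $E\neq\emptyset$. The model has $p+|E|$ parameters, while a positive semidefinite $p\times p$ matrix of rank $n$ has $np-\binom n2$. Our first result is that a strong guarantee is impossible unless the first number is at most the second.

\begin{theoremintro}
$p+|E|\leq\gamma^*p-\binom{\gamma^*}{2}$.
\end{theoremintro}

The inequality is sharp, and it is far from true with $\gamma$ in place of $\gamma^*$. It leads to the best possible lower bound for both strong ranks in terms of degeneracy.

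\begin{theoremintro}
$\lfloor\delta/2\rfloor+2\leq\gamma^*\leq\rho^*\leq\delta+1\leq2\gamma^*-2$. For every $\delta\geq1$, some graph of degeneracy $\delta$ has $\gamma^*=\rho^*=\lfloor\delta/2\rfloor+2$.
\end{theoremintro}

Thus replacing the likelihood by a pseudo-likelihood costs less than a factor of two. The last result shows that a constant factor is really lost on some graphs. It also compares $\rho^*$ with the generic completion rank $\ell$, two quantities that Corollary~2 of \citet{RR} leaves unordered.

\begin{theoremintro}
Every graph has $\rho^*\geq\ell-2$. For every $h\geq2$, some graph has $\gamma^*=3h+1$ and $\rho^*=4h-1$.
\end{theoremintro}

Section~\ref{sec:prelim} fixes notation and discusses earlier work. Section~\ref{sec:general} restates the strong ranks without reference to data and gives the main dimension estimate. Section~\ref{sec:bounds} contains the sample size bounds. All proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:table} collects exact values.

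\section{Preliminaries, Notation, and Earlier Work}\label{sec:prelim}

Let $\G=(V,E)$ with $V=\{1,\dots,p\}$. We write $\SG$ for the space of real symmetric $p\times p$ matrices $\Omega$ with $\Omega_{ij}=0$ whenever $i\neq j$ and $\{i,j\}\notin E$. Its positive semidefinite members form the cone $\PG$, and its members with nonnegative diagonal form the cone $\DG$. The diagonal part of $\Omega$ is $\Omega_D$. For $Z\subseteq V$, the columns of a matrix $X$ indexed by $Z$ form the matrix $X_Z$, and blocks of $\Omega$ are denoted similarly.

For $A\succeq0$, the Gaussian, \textsc{concord} \citep{KOR} and \textsc{conspace} \citep{Peng,LH} objectives are, in the form used by \citet{RR},
\begin{align*}
\mathrm{G}_A(\Omega)&=-\log|\Omega|+\tr(A\Omega),\\
\mathrm{C}_A(\Omega)&=-2\log|\Omega_D|+\tr(\Omega A\Omega),\\
\mathrm{H}_A(\Omega)&=-2\log|\Omega_D|+\tr(\Omega_D^{-1}\Omega A\Omega).
\end{align*}
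The first is minimized over the positive definite members of $\SG$, and the other two over the members with positive diagonal. We use the following criteria \citep[Lemmas~1 and~2]{RR}.
\begin{itemize}
\item[(G)] $\mathrm{G}_A$ has a unique minimizer if and only if no nonzero $\Omega\in\PG$ satisfies $A\Omega=0$.
\item[(P)] Each of $\mathrm{C}_A$ and $\mathrm{H}_A$ has a unique minimizer if and only if no nonzero $\Omega\in\DG$ satisfies $A\Omega=0$.
\end{itemize}

An $r\times p$ matrix $X$ with $r\leq p$ is in \emph{general position} if every $r$ of its columns are linearly independent. We then say the same of the rank $r$ matrix $A=X^\top X$. Note that $A\Omega=0$ if and only if $X\Omega=0$.

\begin{definition}[Strong ranks]
$\gamma^*(\G)$ is the least positive integer $r$ such that $\mathrm{G}_A$ has a unique minimizer for every $A\succeq0$ in general position of rank at least $r$. The same definition with $\mathrm{C}_A$, or equivalently $\mathrm{H}_A$, gives $\rho^*(\G)$.
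\end{definition}

The weak ranks $\gamma$ and $\rho$ ask instead for almost every $A$ of each such rank. The degeneracy $\delta$ is the largest minimum degree of a subgraph, and $\kappa^*$ is the largest vertex connectivity of a subgraph. The generic completion rank $\ell$ is the least $r$ for which the symmetric matrices of rank at most $r$ have Zariski dense image under the coordinate projection onto $\SG$. One has $\gamma\leq\rho\leq\ell\leq\delta+1$ \citep{RR}.

The weak ranks can be very different from one another. For $s\geq3$, \citet{BS} show that $\ell(K_{s,s})=s$, whereas $\gamma(K_{s,s})$ has order $\sqrt s$. With fewer than $s$ observations there are linear dependencies $a$ and $b$ among the columns on the two sides of $K_{s,s}$, and $ab^\top+ba^\top$ violates (P). Hence $\rho(K_{s,s})=s$. The same graphs show that the lower bound $\kappa^*+1$ does not extend to $\gamma$, although it is stated that way by \citet{RR}. The theorem of \citet{BenDavid} concerns $\gamma^*$.

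That theorem rests on the orthogonal representations of highly connected graphs constructed by \citet{LSS}; see \citet{Alfakih} and \citet{CGT} for related results on stress matrices. It can be combined with results that force a highly connected subgraph. \citet{KroneA} proves that minimum degree $3k-1$ forces a $(k+1)$-connected subgraph, which gives $\gamma^*\geq\lfloor(\delta+1)/3\rfloor+2$. For large $p$, the edge bound of \citet{BK} gives $|E|\leq c(\gamma^*-1)p$ with $c=19/12$; see also \citet{KroneB}. No argument through $\kappa^*$ can give a constant below $3/2$, since \citet{Mader} constructed arbitrarily large graphs with $\kappa^*=k$ and $\frac12(3k-1)(p-k)$ edges. Theorem~\ref{thm:count} below gives $c=1$. The lower bounds of \citet{BDG} through globally rigid subgraphs do not improve \eqref{eq:known}, because such subgraphs already have the corresponding connectivity.

\section{General Characterization of the Strong Ranks}\label{sec:general}

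Criteria (G) and (P) describe failure by a matrix $\Omega$ that is annihilated by the data. Whether those data can be in general position depends on a single number, borrowed from coding theory.

\begin{definition}[Distance]
For a nonzero symmetric matrix $\Omega$, let $d(\Omega)$ be the least number of nonzero entries of a nonzero vector in its column space.
\end{definition}

\begin{lemma}\label{lem:distance}
Let $\Omega\neq0$ be symmetric and $1\leq r\leq p$. Some $r\times p$ matrix $X$ in general position satisfies $X\Omega=0$ if and only if $d(\Omega)>r$. Consequently
\[
\gamma^*=\max_{0\neq\Omega\in\PG}d(\Omega),\qquad
\rho^*=\max_{0\neq\Omega\in\DG}d(\Omega).
\]
\end{lemma}

This is the usual duality between a linear code and its parity checks. Padding matrices with zeros shows that neither strong rank increases when edges or vertices are deleted.

The members of $\PG$ are Gram matrices of vectors that are orthogonal on the non-edges of $\G$. For $k\geq0$, consider the real algebraic set of all such orthogonal representations in dimension $k$,
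\[
\OO_k=\bigl\{(u_1,\dots,u_p)\in(\R^k)^p:\ \langle u_i,u_j\rangle=0\text{ whenever }i\neq j,\ \{i,j\}\notin E\bigr\}.
\]
Zero vectors are allowed, and $\OO_0$ is a single point. Our main tool says that the strong Gaussian rank limits how quickly these sets grow.

\begin{lemma}\label{lem:increment}
For every $k\geq1$, $\ \dim\OO_k\leq\dim\OO_{k-1}+(k-1)+\gamma^*$.
\end{lemma}

The reason is as follows. By Lemma~\ref{lem:distance}, every representation has all but at most $\gamma^*$ of its vectors in some hyperplane. The choice of hyperplane accounts for $k-1$ parameters. The constraints on any one vector are linear when the others are held fixed, so moving an exceptional vector into the hyperplane costs at most one more parameter. After these moves the representation lives in dimension $k-1$. No connectivity assumption is involved, and we do not need to identify the components of $\OO_k$.

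For upper bounds we use a version of the gluing argument of rigidity theory \citep{Whiteley}. Related statements on clique sums appear in \citet{BenDavid} and \citet{BS}.

\begin{lemma}\label{lem:split}
Let $\Omega$ be symmetric with $X\Omega=0$. Let $C,Z\subseteq V$ be disjoint, suppose that $\Omega_{ij}=0$ for $i\in C$ and $j\notin C\cup Z$, and suppose that $X_Z$ has independent columns. Then there is a symmetric matrix $\Omega'$ indexed by $C\cup Z$ that agrees with $\Omega$ outside the $Z\times Z$ block and satisfies $X_{C\cup Z}\Omega'=0$.
\end{lemma}

\section{Bounds for the strong ranks: Gaussian, concord and conspace}\label{sec:bounds}

Summing the inequalities of Lemma~\ref{lem:increment} bounds $\dim\OO_k$ from above, and counting equations bounds it from below. Comparing the two gives our main theorem.

\begin{theorem}[Parameter count]\label{thm:count}
For every graph with $p$ vertices and edge set $E$,
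\[
|E|\leq(\gamma^*-1)p-\binom{\gamma^*}{2}.
\]
\end{theorem}

With $\ell$ in place of $\gamma^*$, this is the count of \citet{Maxwell}, which follows from comparing dimensions \citep{GS}. That comparison produces a nonzero $\Omega\in\SG$ annihilated by the data, but says nothing about its signature. For generic data there may be no semidefinite choice: on $K_{s,s}$ the count demands more than $s/2$ observations, while $\gamma$ has order $\sqrt s$. Theorem~\ref{thm:count} says that a semidefinite choice exists for suitable data in general position.

\begin{remark}
Equivalently, every graph with $p\geq t+1$ vertices and more than $tp-\binom{t+1}{2}$ edges has a framework in affine general position in $\R^t$ with a nonzero positive semidefinite equilibrium stress. To pass from data to a framework, change coordinates and rescale the columns of $X$ so that one row consists of ones.
\end{remark}

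Applying the theorem to a subgraph of largest minimum degree gives the following.

\begin{corollary}\label{cor:two}
For every graph with at least one edge,
\[
\lfloor\delta/2\rfloor+2\leq\gamma^*\leq\rho^*\leq\delta+1\leq2\gamma^*-2.
\]
\end{corollary}

So the degeneracy, which can be computed in linear time, determines both strong ranks within a factor of two. A graph of degeneracy $\delta$ has at most $\delta p-\binom{\delta+1}{2}$ edges. If it falls short of this number by less than $p-\delta$, the degeneracy determines them exactly.

\begin{corollary}\label{cor:exact}
If $\delta\geq1$ and $|E|>(\delta-1)p-\binom{\delta}{2}$, then $\gamma^*=\rho^*=\delta+1$.
\end{corollary}

Neither the count nor the lower bound in Corollary~\ref{cor:two} can be improved, even for the larger rank $\rho^*$.

\begin{theorem}[Sharpness]\label{thm:sharp}
(a) For $1\leq g\leq p$, the band graph with edges $\{i,j\}$, $0<|i-j|<g$, has $\gamma^*=\rho^*=g$ and attains equality in Theorem~\ref{thm:count}.

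(b) For every $\delta\geq1$ there is a graph of degeneracy $\delta$ with $\gamma^*=\rho^*=\lfloor\delta/2\rfloor+2$.
\end{theorem}

For the pseudo-likelihood estimators, the parameter count can be replaced by the generic completion rank at a cost of two observations. The failure then occurs on explicit data that do not depend on the graph.

\begin{theorem}[Vandermonde data]\label{thm:vandermonde}
Let $z_1,\dots,z_p$ be distinct real numbers and $1\leq n\leq\ell-3$. For the $n\times p$ data matrix with entries $X_{ij}=z_j^{\,i-1}$, neither pseudo-likelihood objective has a unique minimizer. In particular, $\rho^*\geq\ell-2$ for every graph.
\end{theorem}

The proof multiplies the entries of a matrix by $(z_i-z_j)^2$. It is close in spirit to the work of \citet{CS}, who use the factor $z_i-z_j$ to compare rigidity matroids on the moment curve.

Finally we separate the two strong ranks, using a member of Mader's family. Let $\mathcal M_h$ have vertex set $V_1\cup V_2\cup B$, where the three parts are disjoint and have $2h$ vertices each. The parts $V_1$ and $V_2$ are cliques, every vertex of $B$ is adjacent to every vertex of $V_1\cup V_2$, and there are no other edges.

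\begin{theorem}[Separation]\label{thm:separation}
For $h\geq2$, the graph $\mathcal M_h$ has
\[
\kappa^*+1=2h+1,\qquad\gamma^*=3h+1,\qquad\rho^*=4h-1,\qquad\delta+1=4h.
\]
\end{theorem}

For $h\geq3$, all three inequalities in \eqref{eq:known} are therefore strict on the same graph.

\begin{remark}
Two questions remain open. Our results place the supremum of $\rho^*/\gamma^*$ in $[4/3,2]$ but do not determine it. We also do not know whether $\ell\leq\gamma^*$ for all graphs. That inequality would contain Theorem~\ref{thm:count} and improve the bound $\rho^*\geq\ell-2$ to $\rho^*\geq\ell$.
\end{remark}

\appendix

\section{Proofs of main results}\label{app:proofs}

We use three standard properties of the dimension of real semialgebraic sets \citep[Section~2.8 and Theorem~9.3.2]{BCR}. The dimension of a finite union is the largest dimension of its members. Coordinate projections do not increase dimension. If a coordinate projection maps $\mathcal A$ onto $\mathcal B$, then the set $\mathcal B_j$ of points whose fibre has dimension $j$ is semialgebraic, and $\dim\mathcal A$ is the maximum of $\dim\mathcal B_j+j$ over the nonempty $\mathcal B_j$.

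\begin{proof}[Proof of Lemma~\ref{lem:distance}]
If $X\Omega=0$, every nonzero vector in the column space of $\Omega$ is a linear dependency among the columns of $X$. When $X$ is in general position, such a vector has more than $r$ nonzero entries.

Conversely, let $d(\Omega)>r$ and let $Z\subseteq V$ have $r$ elements. The restriction map $\ker\Omega\to\R^Z$ is onto. Otherwise some nonzero vector supported on $Z$ would be orthogonal to $\ker\Omega$, and so would lie in the column space of $\Omega$. Hence $\det X_Z$ is a nonzero polynomial on the linear space of $r\times p$ matrices $X$ whose rows lie in $\ker\Omega$. The product of these polynomials over all $Z$ is nonzero, and any $X$ at which it does not vanish is in general position.

By (G), the Gaussian problem therefore fails for some $A$ in general position of rank $r$ exactly when $r<d(\Omega)$ for some nonzero $\Omega\in\PG$. This is the formula for $\gamma^*$. The formula for $\rho^*$ follows from (P) in the same way.
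\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:increment}]
For a unit vector $\eta\in\R^k$ and a set $Z\subseteq V$, put
\[
\OO(\eta,Z)=\{u\in\OO_k:\ \langle\eta,u_i\rangle=0\text{ for all }i\notin Z\}.
\]

First, the sets $\OO(\eta,Z)$ with $|Z|\leq\gamma^*$ cover $\OO_k$. Let $u\in\OO_k$, and let $U$ be the $k\times p$ matrix with columns $u_i$. If $U=0$, any $\eta$ will do. Otherwise $U^\top U$ is a nonzero member of $\PG$, and its column space is $\{U^\top\eta:\eta\in\R^k\}$. By Lemma~\ref{lem:distance}, there is a unit vector $\eta$ for which $U^\top\eta$ has at most $\gamma^*$ nonzero entries. Take $Z$ to be their positions.

Next we show that, for $v\in Z$,
\begin{equation}\label{eq:onevertex}
\dim\OO(\eta,Z)\leq\dim\OO(\eta,Z\setminus\{v\})+1.
\end{equation}
Consider the projection that forgets $u_v$. The second set is contained in the first, and replacing $u_v$ by $0$ sends the first into the second. So both sets have the same image $\mathcal B$. Over a point of $\mathcal B$, their fibres are the linear spaces $L$ and $L\cap\eta^\perp$, where $L$ is the orthogonal complement of the vectors at the non-neighbours of $v$. Partition $\mathcal B$ into finitely many semialgebraic sets on which $\dim L$ and $\dim(L\cap\eta^\perp)$ are both constant. These two dimensions differ by at most one, which gives \eqref{eq:onevertex}.

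An isometry of $\eta^\perp$ with $\R^{k-1}$ identifies $\OO(\eta,\emptyset)$ with $\OO_{k-1}$. Applying \eqref{eq:onevertex} once for each element of $Z$ thus yields
\[
\dim\OO(\eta,Z)\leq\dim\OO_{k-1}+|Z|.
\]

Finally, let $\mathcal I_Z$ be the semialgebraic set of pairs $(\eta,u)$ with $\|\eta\|=1$ and $u\in\OO(\eta,Z)$. Projecting onto the unit sphere gives $\dim\mathcal I_Z\leq(k-1)+\dim\OO_{k-1}+|Z|$. By the first step, $\OO_k$ is the union of the projections of the finitely many sets $\mathcal I_Z$ with $|Z|\leq\gamma^*$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The columns of $X\Omega=0$ indexed by $C$ read
\begin{equation}\label{eq:columnsC}
X_C\Omega_{CC}+X_Z\Omega_{ZC}=0.
\end{equation}
The symmetric matrix $M=X_C\Omega_{CC}X_C^\top$ therefore satisfies
\[
M=-X_Z\Omega_{ZC}X_C^\top=-X_C\Omega_{CZ}X_Z^\top.
\]
Let $R$ be a left inverse of $X_Z$, and set $\Omega'_{ZZ}=RMR^\top$. The first expression for $M$ gives $X_ZRM=M$, and the second gives $MR^\top=-X_C\Omega_{CZ}$. Hence $X_C\Omega_{CZ}+X_Z\Omega'_{ZZ}=0$. Together with \eqref{eq:columnsC}, this says that $X_{C\cup Z}\Omega'=0$.
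\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $f=\binom p2-|E|$ be the number of non-edges, and let $f_i$ be the number of non-neighbours of $i$ that are smaller than $i$. As in \citet{LSS}, build a representation one vertex at a time. Given $u_1,\dots,u_{i-1}$, the admissible vectors $u_i$ form a linear space of dimension at least $k-f_i$. Induction on $i$ gives $\dim\OO_k\geq kp-f$.

On the other hand, $\dim\OO_0=0$, so Lemma~\ref{lem:increment} gives $\dim\OO_k\leq\binom k2+k\gamma^*$. By Lemma~\ref{lem:distance} we have $\gamma^*\leq p$, and we may take $k=p-\gamma^*$. Then
\[
f\geq k(p-\gamma^*)-\binom k2=\binom{k+1}{2}.
\]
It follows that
\[
|E|\leq\binom p2-\binom{p-\gamma^*+1}{2}=(\gamma^*-1)p-\binom{\gamma^*}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:two} and~\ref{cor:exact}]
Let $\HH$ be a subgraph with $q$ vertices and minimum degree $\delta\geq1$, and let $g=\gamma^*(\HH)\leq\gamma^*(\G)$. Since $\HH$ has an edge, Theorem~\ref{thm:count} gives $g\geq2$ and
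\[
\delta q/2\leq(g-1)q-\binom g2<(g-1)q.
\]
Thus $\delta\leq2g-3\leq2\gamma^*-3$. This is equivalent to each of the two outer inequalities of Corollary~\ref{cor:two}, and the inner ones are part of \eqref{eq:known}.

The function $r\mapsto(r-1)p-\binom r2$ is nondecreasing on $\{1,\dots,p\}$. So $\gamma^*\leq\delta$ would imply $|E|\leq(\delta-1)p-\binom\delta2$. Corollary~\ref{cor:exact} now follows from \eqref{eq:known}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) The band graph contains $K_g$ and has degeneracy $g-1$, so \eqref{eq:known} gives $\gamma^*=\rho^*=g$. It has $\sum_{j=1}^{g-1}(p-j)=(g-1)p-\binom g2$ edges.

(b) Put $m=\lfloor\delta/2\rfloor+1$, so that $\delta\leq2m-1$. It suffices to construct a graph $\G$ with minimum degree at least $2m-1$ and $\rho^*\leq m+1$. Indeed, deleting an edge lowers the degeneracy by at most one, so some subgraph of $\G$ has degeneracy exactly $\delta$. This subgraph has $\rho^*\leq m+1$ by monotonicity, and $\gamma^*\geq m+1$ by Corollary~\ref{cor:two}.

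For large $N$, start from the graph on $\{1,\dots,N\}$ with edges $\{i,j\}$, $0<|i-j|\leq m$. A vertex $i\leq m$ has degree $m+i-1$, and a vertex $i$ with $m<i\leq N-m$ has degree $2m$. Choose $\binom m2$ pairwise disjoint edges $\{w-1,w\}$ with $2m+1<w\leq N-m$, and assign $m-i$ of them to each vertex $i\leq m$. Replace each edge $\{w-1,w\}$ assigned to $i$ by the new edge $\{i,w\}$. Call the result $\HH$, and let $Z=\{N-m+1,\dots,N\}$. Then:
\begin{itemize}
\item every vertex of $\HH$ has at most $m$ smaller neighbours;
\item every vertex outside $Z$ has degree at least $2m-1$;
\item $Z$ is a clique, and each of its vertices is adjacent to $N-m$.
\end{itemize}
Let $\G$ consist of $m$ copies of $\HH$ identified along $Z$. A vertex of $Z$ now has degree at least $(m-1)+m$, so $\G$ has minimum degree at least $2m-1$.

Let $X$ be in general position with $m+1$ rows, and let $\Omega\in\SG$ satisfy $X\Omega=0$. Apply Lemma~\ref{lem:split} with $C\cup Z$ equal to one copy of $\HH$. Since $Z$ is a clique, the resulting matrix $\Omega'$ lies in $\mathcal S_{\HH}$. Suppose that $\Omega'\neq0$, and let $j$ be the largest index of a nonzero column. By symmetry, this column is supported on $j$ and its smaller neighbours. It is then a dependency among at most $m+1$ columns of $X$, which is impossible. So $\Omega'=0$ for every copy, and $\Omega$ vanishes outside $Z\times Z$. As $X_Z$ has independent columns, $\Omega=0$. Lemma~\ref{lem:distance} gives $\rho^*\leq m+1$.
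\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vandermonde}]
Let $Y$ be the $(n+2)\times p$ matrix with entries $z_j^{\,i-1}$, and let $\pi$ be the coordinate projection onto $\SG$. Since $n+2<\ell$, the image of the map $W\mapsto\pi(W^\top W)$ on $(n+2)\times p$ matrices has empty interior. Its derivative at $Y$ is therefore not onto, and some nonzero $\Omega\in\SG$ is orthogonal to the range of that derivative. This means that $\tr(W^\top Y\Omega)=0$ for all $W$, so $Y\Omega=0$. The first row of $Y$ consists of ones, and hence $\Omega$ is not diagonal.

Define $\Phi_{ij}=(z_i-z_j)^2\,\Omega_{ij}$. The $z_i$ are distinct, so $\Phi$ is a nonzero member of $\SG$. Its diagonal vanishes, so $\Phi\in\DG$. For $0\leq k\leq n-1$ and every $j$,
\[
\sum_iz_i^k\Phi_{ij}=\sum_i\bigl(z_i^{k+2}-2z_jz_i^{k+1}+z_j^2z_i^k\bigr)\Omega_{ij}=0.
\]
Thus $X\Phi=0$, and (P) gives the first assertion. The matrix $X$ is in general position, so the choice $n=\ell-3$ gives $\rho^*\geq\ell-2$ when $\ell\geq4$. For $\ell\leq3$ this inequality is trivial.
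\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
The vertices of $V_1\cup V_2$ have degree $4h-1$, and $B$ is an independent set of vertices of degree $4h$. Hence $\delta=4h-1$. The graph contains $K_{2h,2h}$, so $\kappa^*\geq2h$. A $(2h+1)$-connected subgraph cannot meet both $V_1$ and $V_2$, because $B$ separates them. It then cannot meet $B$, whose vertices have only $2h$ neighbours in each clique. It would have to lie in one clique, which is too small. Hence $\kappa^*=2h$.

\emph{Upper bound for $\gamma^*$.} Write a nonzero $\Omega\in\PG$ as $U^\top U$, where the columns $u_i$ of $U$ span $\R^k$. Let $I_1$ and $I_2$ be the spans of the vectors at $V_1$ and at $V_2$. These spaces are orthogonal. If $I_1+I_2\neq\R^k$, a nonzero $\eta$ orthogonal to both makes $U^\top\eta$ a nonzero vector supported on $B$, and $d(\Omega)\leq2h$. Otherwise we may assume that $k_1=\dim I_1\geq k/2$. Let $c$ be the number of nonzero vectors at $B$. They are pairwise orthogonal, so $c\leq k$, and therefore $c-k_1\leq c/2\leq h$. Choose a nonzero $\eta\in I_1$ orthogonal to $k_1-1$ of the vectors at $V_1$. Then $U^\top\eta$ is nonzero and vanishes on $V_2$, so
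\[
d(\Omega)\leq2h-(k_1-1)+c\leq3h+1.
\]

\emph{Lower bound for $\gamma^*$.} Write $\R^{2h}=\R^h\oplus\R^h$. Place the vectors at $V_1$ in general position in the first summand, and those at $V_2$ in general position in the second. Let the vectors at $B$ be the columns of a uniformly random orthogonal matrix. This is an orthogonal representation of $\mathcal M_h$. Any $c$ of the vectors at $B$ span a uniformly random $c$-dimensional subspace. Almost surely, then, every set with $c_1$ vertices in $V_1$, $c_2$ in $V_2$ and $c$ in $B$ spans a space of dimension
\[
\min\bigl\{2h,\ \min(c_1,h)+\min(c_2,h)+c\bigr\}.
\]
Suppose that $c_1+c_2+c=3h$. If $c_1,c_2\geq h$, this dimension is $2h$. Otherwise at most one of $c_1,c_2$ is truncated, and by at most $h$, so the dimension is again $2h$. Thus $U^\top\eta$ has at most $3h-1$ zero entries for every $\eta\neq0$. Since $p=6h$, we get $d(U^\top U)\geq3h+1$.

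\emph{Lower bound for $\rho^*$.} Choose distinct real numbers $z_i$, $i\in V$, that are positive on $V_1$ and negative on $V_2$. Let $\sigma$ and $\tau$ be the indicator vectors of $V_1\cup B$ and $V_2\cup B$, and put
\[
\Omega_{ij}=(z_i+z_j)(\sigma_i\sigma_j-\tau_i\tau_j).
\]
This matrix vanishes on $V_1\times V_2$ and on $B\times B$, and its diagonal is positive on $V_1\cup V_2$. So it is a nonzero member of $\DG$. Each vector in its column space has entries $\sigma_i\phi(z_i)-\tau_i\psi(z_i)$, where $\phi$ and $\psi$ are polynomials of degree at most one. On $V_1$, $V_2$ and $B$ it is given by $\phi$, $-\psi$ and $\phi-\psi$ respectively. For a nonzero vector, at most one of these three polynomials is zero. If none is, the vector has at least $6h-3\geq4h-1$ nonzero entries. If one is, the other two agree up to sign, and vanish at no more than one of the $4h$ corresponding points. Hence $d(\Omega)\geq4h-1$.

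\emph{Upper bound for $\rho^*$.} Suppose that some nonzero $\Omega\in\DG$ has $d(\Omega)\geq4h$. By Lemma~\ref{lem:distance}, $X\Omega=0$ for some $X$ in general position with $4h-1$ rows. For $j=1,2$, the kernel of $X_{V_j\cup B}$ is spanned by a vector $a_j$ with no zero entry. The matrix given by Lemma~\ref{lem:split} for $C=V_j$ and $Z=B$ must therefore be $\lambda_ja_ja_j^\top$, and the diagonal of $\Omega$ on $V_j$ shows that $\lambda_j\geq0$. Extend $a_1$ and $a_2$ by zeros. The matrix $\Omega-\lambda_1a_1a_1^\top-\lambda_2a_2a_2^\top$ is supported on $B\times B$ and annihilated by $X$, so it is zero. Thus $\Omega\in\PG$, and $d(\Omega)\leq\gamma^*=3h+1<4h$, a contradiction.
\end{proof}

\section{Exact values of the strong ranks}\label{app:table}

Table~\ref{tab:values} lists the families discussed above. The first two rows follow from \eqref{eq:known}, and the others are proved in this paper.

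\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Graph & $\gamma^*$ & $\rho^*$ & Degeneracy\\
\hline
Band graph of Theorem~\ref{thm:sharp}(a) & $g$ & $g$ & $g-1$\\
$K_{s,s}$ & $s+1$ & $s+1$ & $s$\\
Graphs of Corollary~\ref{cor:exact} & $\delta+1$ & $\delta+1$ & $\delta$\\
Graphs of Theorem~\ref{thm:sharp}(b) & $\lfloor\delta/2\rfloor+2$ & $\lfloor\delta/2\rfloor+2$ & $\delta$\\
$\mathcal M_h$, $h\geq2$ & $3h+1$ & $4h-1$ & $4h-1$\\
\hline
\end{tabular}
\caption{Strong Gaussian and pseudo-likelihood ranks.}
\label{tab:values}
\end{table}

\end{document}
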